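\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Rate of Mean-Field Approximation in Cooperative Constrained Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
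Constrained mean-field control (CMFC) serves as a surrogate for cooperative constrained multi-agent reinforcement learning (CMARL). For $N$ agents with state space $\X$ and action space $\U$, the known error bound is $\mathcal{O}([\sqrt{|\X|}+\sqrt{|\U|}]/\sqrt N)$. It requires a small discount factor and compares only with Lipschitz policies. We determine the worst-case order of the error for every discount factor $\gamma$, against all centralized policies. Let the agents interact through the population average of a $d$-dimensional feature, and put $e\triangleq\sqrt{\min\{d,|\X|\}/N}+d/N$. We prove that a CMFC solution yields a policy that violates no constraint and whose optimality gap is of order $e$, $e\log(1/e)$ or $e^{\log(1/\gamma)/\log S}$, according as $\gamma S<1$, $\gamma S=1$ or $\gamma S>1$, where $S$ is an explicit constant. A matching lower bound holds in all three regimes. For fixed $d$, the error is bounded uniformly over all finite state and action spaces. In the usual model, where the agents interact through the full state and action distributions, $e$ is of order $\sqrt{|\X|/N}+|\U|/N$.
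\end{abstract}

\section{Introduction}

Consider an operator who schedules the charging of a large fleet of electric vehicles under a long-run emission budget. The state of a vehicle records its position, its battery level and its remaining trips, so there may be far more states than vehicles. Yet the vehicles affect each other only through a few aggregates, such as the loads on the feeders of the grid. If the operator plans for an infinite fleet, how large must the actual fleet be for the plan to respect the budget and be nearly optimal?

This is a problem of cooperative constrained multi-agent reinforcement learning (CMARL), and its infinite-population version is called constrained mean-field control (CMFC). \citet{mondal2024} bound the gap between the two by $\mathcal{O}([\sqrt{|\X|}+\sqrt{|\U|}]/\sqrt N)$, where $N$ is the number of agents and $\X,\U$ are the individual state and action spaces. Their bound is uninformative unless $N$ exceeds $|\X|+|\U|$. It compares only with policies that are common to all agents and $L_Q$-Lipschitz in the state distribution. It also requires $\gamma S_P<1$, where $\gamma$ is the discount factor, $S_P=1+2L_P+L_Q(1+L_P)$, and $L_P$ is the Lipschitz constant of the transition law. In this paper, we remove these restrictions as far as is possible and prove that the resulting rate is optimal.

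The main difficulty is to bound what a centralized controller can achieve. Such a controller sees the realized noise and can correlate the agents arbitrarily. The usual remedy is to compare the empirical state distribution with its conditional mean in a metric, which costs $\sqrt{|\X|/N}$ per step. One cannot track the aggregates alone, because they do not form a Markov process. We instead write a penalized mean-field value as a max-min of \emph{linear} functions of the state distribution. These functions are indexed by a path of aggregates and a path of prices. A uniform law of large numbers over this family costs only $\sqrt{d/N}$, where $d$ is the number of aggregates.

\subsection{Our Contribution}

We study $N$ agents that are subject to $K$ discounted cost constraints and interact through the average of a $d$-dimensional feature. Define
\begin{equation}\label{eq:e}
e\triangleq\sqrt{\frac{\min\{d,|\X|\}}{N}}+\frac dN,
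\qquad
\omega(e)\triangleq\sum_{t=0}^\infty\gamma^t\min\{1,S^te\},
\end{equation}
where $S\ge1$, given in \eqref{eq:S}, measures how fast the dynamics amplify a perturbation. We show that the reward-cost vectors attainable by centralized $N$-agent policies and those attainable in the mean-field system form sets at Hausdorff distance $\mathcal{O}(\omega(e))$ (Lemma~\ref{lem:main}). Consequently, solving a tightened CMFC problem gives an $N$-agent policy that is feasible and $\mathcal{O}(\omega(e)/\zeta_0)$-optimal, where $\zeta_0$ is the Slater margin (Theorem~\ref{thm:main}). This order cannot be improved (Theorem~\ref{thm:lower}).

In the model of \citet{mondal2024}, the term $\sqrt{|\U|/N}$ improves to $|\U|/N$. The condition for an error linear in $e$ becomes $\gamma(1+L_P)<1$, and this is the exact threshold. Those authors also report that they could not remove $|\X|$ from their bound when the agents interact only through the action distribution. We remove it, for every $\gamma$ (Section~\ref{sec:special}).

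Our CMFC problem allows the agents to share a random draw among $K+1$ policies at time zero. Without such a draw, the main theorem of \citet{mondal2024} can fail as stated (Remark~\ref{rem:coin}).

\subsection{Related Works}

\textbf{MFC-based Approximation of MARL}: \citet{gu2021} proved an $\mathcal{O}(1/\sqrt N)$ bound for unconstrained problems with Lipschitz policies and a small discount factor. Heterogeneous agents and local policies are treated by \citet{mondal2022a} and \citet{mondal2022b}. The constrained result of \citet{mondal2024} is the closest to ours, and we use its device of tightening the constraint by the approximation error.

\textbf{Rates against Centralized Policies}: For unconstrained problems and every $\gamma$, \citet{motte2023} obtain a power of the Wasserstein rate of empirical measures on $\X\times\U$. For finite spaces, that rate has order $\sqrt{|\X||\U|/N}$. A H\"older exponent of the form $\log(1/\gamma)/\log(2K_F)$, with $K_F$ a joint Lipschitz constant of the dynamics, already appears in their work. Related bounds are due to \citet{bayraktar2022}, \citet{mekkaoui2026} and \citet{lauriere2026}. These papers allow continuous spaces and common noise, which we do not, and their rates deteriorate with the size or dimension of the state space. For diffusions, \citet{daudin2024} obtain $N^{-1/2}$ for smooth data, and \citet{munoz2026} finds the sharp dimension-dependent exponents for Wasserstein-Lipschitz data. We assume no convexity and no regularity in an agent's own state or action.

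\textbf{Lower Bounds}: \citet{yardim2024} show that expansive population dynamics amplify sampling noise and slow the convergence of mean-field \emph{games}. Our construction uses the same mechanism, in a form that matches our upper bound.

\textbf{Low-Dimensional Interaction}: \citet{makkar2026} study offline learning of mean-field games in which the population acts through an averaged feature. They also index value functions by the future path of this average. Their guarantees concern the Nash gap in the limiting game.

\textbf{Proof Techniques}: Coupling with independent copies is classical \citep{sznitman1991}, and playing the action of a simulated copy is the idea of \citet{hong2023} for restless bandits. Our rounding step is the Shapley--Folkman argument \citep{starr1969}. Decoupling agents by prices goes back to \citet{whittle1988} and \citet{adelman2008}, and chaining to \citet{dudley1967}. The new step is to combine an exact penalty, prices and chaining in Section~\ref{sec:converse}.

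\section{Model for Cooperative CMARL}\label{sec:cmarl}

Let $\X,\U$ be finite, and let $\PP(\cdot)$ denote the probability simplex. We write $\ip{q}{g}$ for the mean of a scalar or vector valued function $g$ under a distribution $q$. Fix a norm $\|\cdot\|$ on $\R^d$, with dual norm $\|\cdot\|_*$, and a feature $\phi:\X\times\U\to\R^d$ with $\|\phi(x,u)\|\le1$. Let $\Z$ be the convex hull of the values of $\phi$.

At time $t\in\{0,1,\dots\}$, agent $i$ has state $x_t^i$ and takes action $u_t^i$. The aggregate is
\[
z_t^N\triangleq\frac1N\sum_{i=1}^N\phi(x_t^i,u_t^i)\in\Z .
\]
Agent $i$ receives the reward $f^0(x_t^i,u_t^i,z_t^N)$ and incurs the costs $f^k(x_t^i,u_t^i,z_t^N)$, $1\le k\le K$. The empirical state distribution is denoted by $\mu_t^N$. The initial states are fixed, and $\mu_0\triangleq\mu_0^N$.

An \emph{admissible policy} $\sigma$ chooses the joint action as an arbitrary measurable function of the joint history and a random seed. Given the seed and all states and actions up to time $t$, the next states are independent, with $x_{t+1}^i\sim P(x_t^i,u_t^i,z_t^N)$. For $\gamma\in(0,1)$, put $H\triangleq1/(1-\gamma)$ and
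\[
V_N^k(\sigma)\triangleq\sum_{t=0}^\infty\gamma^t\,\E\Big[\frac1N\sum_{i=1}^Nf^k(x_t^i,u_t^i,z_t^N)\Big],
\qquad V_N(\sigma)\triangleq\big(V_N^k(\sigma)\big)_{k=0}^K .
\]
The set of vectors $V_N(\sigma)$ is convex, since the seed can select between policies. The problem is
\begin{equation}\tag{CMARL}\label{cmarl}
V_N^*\triangleq\sup_\sigma V_N^0(\sigma)\quad\text{subject to: } V_N^k(\sigma)\le0,\quad 1\le k\le K.
\end{equation}

The system of \citet{mondal2024} corresponds to $\phi(x,u)=(\ind_x,\ind_u)\in\R^{\X}\times\R^{\U}$ with the norm $\frac12|\cdot|_1$, where $\ind_x,\ind_u$ are coordinate vectors. The aggregate is then the pair $(\mu_t^N,\nu_t^N)$ of empirical state and action distributions. We call this the \emph{standard model}.

\section{Model for Constrained Mean-Field Control (CMFC)}\label{sec:cmfc}

A \emph{local policy} is a sequence $\bpi=(\pi_t)_{t\ge0}$ of maps $\pi_t:\X\to\PP(\U)$. Starting from $\mu_0^\infty=\mu_0$, it generates the flow
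\begin{equation}\label{eq:flow}
q_t^\infty(x,u)=\mu_t^\infty(x)\pi_t(x)(u),\qquad
z_t^\infty=\ip{q_t^\infty}{\phi},\qquad
\mu_{t+1}^\infty=\ip{q_t^\infty}{P(\cdot,\cdot,z_t^\infty)} .
\end{equation}
The flow is deterministic, so letting $\pi_t$ depend on $\mu_t^\infty$ would produce no new flows. The value vector $V_\infty(\bpi)$ has entries $V_\infty^k(\bpi)\triangleq\sum_t\gamma^t\ip{q_t^\infty}{f^k(\cdot,\cdot,z_t^\infty)}$.

A \emph{mixture} $\xi$ is a finitely supported distribution on local policies. The whole population follows one policy drawn from $\xi$, so $V_\infty(\xi)\triangleq\E_{\bpi\sim\xi}V_\infty(\bpi)$. For $\zeta\in\R$, consider
\begin{equation}\tag{CMFC}\label{cmfc}
V_\infty^*(\zeta)\triangleq\sup_\xi V_\infty^0(\xi)\quad\text{subject to: } V_\infty^k(\xi)\le\zeta,\quad 1\le k\le K.
\end{equation}

We next describe how $N$ agents execute $\xi$. Recall that a \emph{maximal coupling} of $p,p'\in\PP(\X)$ is a coupling whose coordinates differ with probability $\frac12|p-p'|_1$. The agents draw a common $\bpi\sim\xi$ and compute its flow. Agent $i$ keeps a \emph{virtual state} $y_t^i$, with $y_0^i=x_0^i$. Each period has two steps.
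\begin{enumerate}
\item The actions are drawn so that, given the past, $u_t^i$ has law $\pi_t(y_t^i)$. If $d\le|\X|$, the draws are independent. If $d>|\X|$, they are correlated by the rounding procedure of Appendix~\ref{app:virtual}.
\item Agent $i$ observes $z_t^N$ and $x_{t+1}^i$. It forms a maximal coupling of $P(x_t^i,u_t^i,z_t^N)$ and $P(y_t^i,u_t^i,z_t^\infty)$. It then privately draws $y_{t+1}^i$ from the law of the second coordinate, given that the first equals $x_{t+1}^i$.
\end{enumerate}
This defines an admissible policy $\sigma_\xi$. Given all real states, virtual states and actions up to time $t$, the pairs $(x_{t+1}^i,y_{t+1}^i)$ are independent and maximally coupled.

\section{Main Result: Sharp Approximation of CMARL via CMFC}\label{sec:main}

We need two assumptions. The first concerns the dependence on the aggregate.

\begin{assumption}\label{ass:lip}
There are $M>0$ and $L\ge0$ such that, for all $x\in\X$, $u\in\U$, $z,z'\in\Z$ and $f\in\{f^0,\dots,f^K\}$,
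\begin{align*}
&(a)\ |f(x,u,z)|\le M,\\
&(b)\ |f(x,u,z)-f(x,u,z')|\le M\|z-z'\|,\\
&(c)\ \tfrac12|P(x,u,z)-P(x,u,z')|_1\le L\|z-z'\|.
\end{align*}
\end{assumption}

In the standard model, this is Assumption 1 of \citet{mondal2024} with $L=L_P$. The second assumption is Slater's condition.

\begin{assumption}\label{ass:slater}
There are $\zeta_0>0$ and an admissible policy $\sigma_0$ with $V_N^k(\sigma_0)\le-\zeta_0$ for $1\le k\le K$.
\end{assumption}

The amplification factor in \eqref{eq:e} is
\begin{equation}\label{eq:S}
S\triangleq1+\rho L,\qquad \rho\triangleq\max_{x,x',u}\|\phi(x,u)-\phi(x',u)\|\le2 .
\end{equation}
Only the sensitivity of the feature to the \emph{state} enters $\rho$. In the standard model with $|\X|\ge2$, we have $\rho=1$. The following lemma compares the two systems without reference to the constraints.

\begin{lemma}\label{lem:main}
Let Assumption~\ref{ass:lip} hold, and put
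\[
G\triangleq3300\,M(1+L)^2H^{7/2}\,\omega(e).
\]
The following statements hold for all $N\ge1$ and $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] Every mixture $\xi$ satisfies $|V_N(\sigma_\xi)-V_\infty(\xi)|_\infty\le G$.
\item[(b)] For every admissible $\sigma$, there is a mixture $\xi$ with $|V_N(\sigma)-V_\infty(\xi)|_\infty\le G$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:main} is proved in Section~\ref{sec:proof}. It implies our main result, as shown in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:lip} and \ref{ass:slater} hold, and let $N$ be large enough that $2G\le\zeta_0$. Then \eqref{cmfc} with $\zeta=-G$ has an optimal solution supported on at most $K+1$ local policies. Every optimal solution $\xi^*$ satisfies
\begin{equation}\label{eq:main}
V_N^*-V_N^0(\sigma_{\xi^*})\le2G+\frac{4MH}{\zeta_0}G
\qquad\text{and}\qquad V_N^k(\sigma_{\xi^*})\le0,\quad1\le k\le K.
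\end{equation}
Moreover, $|V_N^*-V_\infty^*(\zeta)|\le G+4MHG/\zeta_0$ for every $\zeta\in[-G,0]$.
\end{theorem}

To read off the rate, split the sum in \eqref{eq:e} at the first $t$, if any, with $S^te\ge1$. For $e\le1/2$, up to factors that depend only on $\gamma$ and $S$,
\begin{equation}\label{eq:regimes}
\omega(e)\asymp
\begin{cases}
e&\text{if }\gamma S<1,\\
e\log(1/e)&\text{if }\gamma S=1,\\
e^{\log(1/\gamma)/\log S}&\text{if }\gamma S>1.
\end{cases}
\end{equation}
The quantities $N,d,|\X|$ enter $G$ only through $e$, and $G$ has no further dependence on $|\U|$ or $K$. We have not optimized the numerical constant or the power of $H$.

\begin{remark}[Mixtures are needed]\label{rem:coin}
\citet{mondal2024} use unmixed policies and rely on concavity of the optimal value in the constraint level. Without shared randomization, this step and the resulting theorem can fail. In the standard model, take $\X=\{o,\dagger\}$ and $\U=\{0,1\}$, and let every transition lead to $\dagger$. At $o$, the reward is $u$ and the cost is $\gamma-(1-2\nu(1))_+$. At $\dagger$, the reward is $0$ and the cost is $\gamma-1$. Always playing $0$ costs $-1$ from any initial state, so Slater's condition holds. For the class of local policies, $L_P$ and $L_Q$ may be taken arbitrarily small, so $\gamma S_P<1$.

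Start all agents at $o$. In either system, the total reward is $\E\nu_0(1)$ and the total cost is $-\E(1-2\nu_0(1))_+$. Always playing $1$ is feasible and earns $1$. An unmixed mean-field policy with strictly negative cost has $\nu_0(1)<1/2$, so it earns less than $1/2$ in both systems. Any tightening therefore loses at least $1/2$, for every $N$.
\end{remark}

\section{Proof of Lemma~\ref{lem:main}}\label{sec:proof}

If $e>1$, then $G\ge2MH$ and there is nothing to prove. Assume $e\le1$. Let $T$ be the least positive integer with $S^Te\ge1$ or $\gamma^T\le e$, and define
\[
\Lambda_t\triangleq4M(1+L)\sum_{s=t}^{T-1}\gamma^sS^{s-t},\qquad 0\le t<T .
\]
Then
\begin{equation}\label{eq:weights}
M\gamma^t\le\Lambda_t\le\gamma^t\Lambda_0,\qquad
\Lambda_0e\le4M(1+L)\,\omega(e),\qquad
\gamma^TH\le\omega(e).
\end{equation}
The first relation is immediate. The second holds because $S^te\le1$ for $t<T$. For the third, keep the terms $t\ge T$ of $\omega(e)$ if $S^Te\ge1$, and use $\omega(e)\ge He$ if $\gamma^T\le e$. Hence the times $t\ge T$ contribute at most $M\omega(e)$ to any value, in absolute terms.

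Call $f$ a \emph{payoff} if it satisfies Assumption~\ref{ass:lip}(a) and (b). We use three lemmas, proved in Appendices~\ref{app:coupling}, \ref{app:virtual} and \ref{app:chain}. The first says that $\Lambda_t$ bounds the effect of a unit error in the aggregate at time $t$.

\begin{lemma}\label{lem:coupling}
Fix $\bar z_0,\dots,\bar z_{T-1}\in\Z$. Let $(x_t,y_t,u_t,\bar u_t,z_t)\in\X^2\times\U^2\times\Z$ be adapted to a filtration $(\mathcal F_t)$, with $x_0=y_0$, and with $u_t=\bar u_t$ whenever $x_t=y_t$. Suppose that, given $\mathcal F_t$, the pair $(x_{t+1},y_{t+1})$ is a maximal coupling of $P(x_t,u_t,z_t)$ and $P(y_t,\bar u_t,\bar z_t)$. Put $\delta_t\triangleq\mathbb P(x_t\ne y_t)$. If $\E\|z_t-\bar z_t\|\le\rho\delta_t+\epsilon_t$ with $\epsilon_t\ge0$ for all $t<T$, then every payoff $f$ satisfies
\[
\sum_{t<T}\gamma^t\,\E|f(x_t,u_t,z_t)-f(y_t,\bar u_t,\bar z_t)|\le\sum_{t<T}\Lambda_t\epsilon_t .
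\]
\end{lemma}

\begin{lemma}\label{lem:virtual}
When a local policy is executed as in Section~\ref{sec:cmfc}, the average over $i$ of the laws of $(y_t^i,u_t^i)$ is $q_t^\infty$, and
\[
\E\Big\|\frac1N\sum_{i=1}^N\phi(y_t^i,u_t^i)-z_t^\infty\Big\|\le4(t+1)e .
\]
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $\hat\mu$ be the empirical distribution of $N$ independent $\X$-valued random variables.
\begin{enumerate}
\item[(a)] $\E|\hat\mu-\E\hat\mu|_1\le\sqrt{|\X|/N}$.
\item[(b)] Let $B$ be a nonempty subset of the unit ball of a $D$-dimensional space with norm $|\cdot|$. Let $g_\theta:\X\to\R$, $\theta\in B^n$, satisfy $|g_\theta-g_{\theta'}|_\infty\le A\sum_{k=0}^{n-1}\gamma^k|\theta_k-\theta_k'|$. Then
\[
\E\sup_\theta\,\ip{\hat\mu-\E\hat\mu}{g_\theta}\le96\,AH^{3/2}\sqrt{D/N}.
\]
\end{enumerate}
\end{lemma}

\subsection{From the Mean-Field System to $N$ Agents}

By linearity, it suffices to prove part (a) for a single local policy. Choose an agent uniformly at random, independently of everything else, and include its index in $\mathcal F_0$. Apply Lemma~\ref{lem:coupling} to its real and virtual states, with $\bar u_t=u_t$, $z_t=z_t^N$ and $\bar z_t=z_t^\infty$. Every agent takes the same action as its virtual copy, so
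\[
\Big\|z_t^N-\frac1N\sum_i\phi(y_t^i,u_t^i)\Big\|\le\frac\rho N\sum_i\ind\{x_t^i\ne y_t^i\}.
\]
By Lemma~\ref{lem:virtual}, we may take $\epsilon_t=4(t+1)e$, and the expected virtual payoff equals the mean-field payoff. Using \eqref{eq:weights} and $\sum_t(t+1)\gamma^t=H^2$, we get
\[
|V_N^k(\sigma_{\bpi})-V_\infty^k(\bpi)|\le4H^2\Lambda_0e+2M\omega(e)\le18M(1+L)H^2\omega(e)\le G .
\]

\subsection{From $N$ Agents to the Mean-Field System}\label{sec:converse}

We shall twice use the minimax theorem: a function that is affine in each of two variables, ranging over compact convex subsets of Euclidean spaces, has equal max-min and min-max.

The local policies form a compact set in the product topology, and $V_\infty$ is a uniform limit of continuous functions on it. Hence $\A_\infty\triangleq\{V_\infty(\xi):\xi\text{ a mixture}\}$ is the convex hull of a compact subset of $\R^{K+1}$, and is compact. By the minimax theorem,
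\[
\min_{a\in\A_\infty}|V_N(\sigma)-a|_\infty=\max_{|w|_1\le1}\Big[w^\top V_N(\sigma)-\max_{\bpi}w^\top V_\infty(\bpi)\Big].
\]
Fix $w$ with $|w|_1\le1$. Then $f\triangleq\sum_kw_kf^k$ is a payoff. We must show that the bracket is at most $G$.

\textbf{Step 1: An exact penalty.} For $\mu\in\PP(\X)$ and $\bz=(z_s)_{s=t}^{T-1}\in\Z^{T-t}$, let $\mathcal Q_t(\mu,\bz)$ be the set of sequences $(q_s)_{s=t}^{T-1}$ in $\PP(\X\times\U)$ such that $q_t$ has state marginal $\mu$ and $q_{s+1}$ has state marginal $\ip{q_s}{P(\cdot,\cdot,z_s)}$. This is the occupancy polytope of a single-agent problem in which the aggregate is frozen at $\bz$. Put $W_T\triangleq0$ and
\begin{equation}\label{eq:W}
W_t(\mu)\triangleq\sup_{\bz}\ \max_{q\in\mathcal Q_t(\mu,\bz)}\ \sum_{s=t}^{T-1}\Big[\gamma^s\ip{q_s}{f(\cdot,\cdot,z_s)}-\Lambda_s\big\|\ip{q_s}{\phi}-z_s\big\|\Big].
\end{equation}
We claim that
\begin{equation}\label{eq:exact}
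W_0(\mu_0)\le\max_{\bpi}w^\top V_\infty(\bpi)+M\omega(e).
\end{equation}
Fix a path $\bar\bz$ and $q\in\mathcal Q_0(\mu_0,\bar\bz)$. Construct a process recursively, starting from $x_0=y_0\sim\mu_0$. Draw $u_t$ from $q_t(\cdot\mid y_t)$, set $z_t=\E\phi(x_t,u_t)$, and draw $(x_{t+1},y_{t+1})$ from a maximal coupling of $P(x_t,u_t,z_t)$ and $P(y_t,u_t,\bar z_t)$. By induction, $(y_t,u_t)$ has law $q_t$. The laws of $(x_t,u_t)$, $t<T$, form the flow \eqref{eq:flow} of any local policy with $\pi_t(x)=\mathrm{Law}(u_t\mid x_t=x)$ for $t<T$. Moreover,
\[
\|z_t-\bar z_t\|\le\rho\,\mathbb P(x_t\ne y_t)+\|\ip{q_t}{\phi}-\bar z_t\| .
\]
By Lemma~\ref{lem:coupling}, the penalized objective of $(\bar\bz,q)$ is at most the discounted payoff of this local policy over the times $t<T$. Adding the tail proves \eqref{eq:exact}.

\textbf{Step 2: A max-min of linear functions.} For $\bl=(\lambda_s)_{s=t}^{T-1}$ with $\|\lambda_s\|_*\le1$, write $\theta_s=(z_s,\lambda_s)$. Define $v_T^\theta\triangleq0$ and
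\begin{equation}\label{eq:v}
v_s^\theta(x)\triangleq\max_u\Big\{\gamma^sf(x,u,z_s)+\Lambda_s\lambda_s^\top[\phi(x,u)-z_s]+\ip{P(x,u,z_s)}{v_{s+1}^\theta}\Big\}.
\end{equation}
Substitute $-\|a\|=\min_{\|\lambda\|_*\le1}\lambda^\top a$ in \eqref{eq:W}. For fixed $\bz$, the minimax theorem exchanges the maximum over $q$ with the minimum over $\bl$. The inner maximum is then the value of a finite-horizon Markov decision problem whose Bellman recursion is \eqref{eq:v}. Thus $W_t(\mu)=\sup_{\bz}\min_{\bl}\ip{\mu}{v_t^\theta}$, and therefore
\begin{equation}\label{eq:lin}
W_t(\mu)-W_t(\mu')\le\sup_\theta\,\ip{\mu-\mu'}{v_t^\theta}\qquad\text{for all }\mu,\mu'\in\PP(\X).
\end{equation}

\textbf{Step 3: The effect of sampling noise.} The first two terms in \eqref{eq:v} have total absolute value at most $M\gamma^s+2\Lambda_s\le3\gamma^s\Lambda_0$. Hence $|v_s^\theta|_\infty\le3H\gamma^s\Lambda_0$. Equip $\R^{2d}$ with the norm $|(z,\lambda)|=\max\{\|z\|,\|\lambda\|_*\}$. Comparing \eqref{eq:v} term by term gives
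\begin{align*}
|v_s^\theta-v_s^{\theta'}|_\infty
&\le\big(M\gamma^s+3\Lambda_s+2L|v_{s+1}^\theta|_\infty\big)|\theta_s-\theta_s'|+|v_{s+1}^\theta-v_{s+1}^{\theta'}|_\infty\\
&\le6(1+L)H\gamma^s\Lambda_0\,|\theta_s-\theta_s'|+|v_{s+1}^\theta-v_{s+1}^{\theta'}|_\infty .
\end{align*}
So Lemma~\ref{lem:chain}(b) applies to $\{v_t^\theta\}$ with $D=2d$ and $A=6(1+L)H\gamma^t\Lambda_0$. Let $\hat\mu$ be as in that lemma. Since $576\sqrt2<815$,
\[
\E\sup_\theta\,\ip{\hat\mu-\E\hat\mu}{v_t^\theta}\le815(1+L)H^{5/2}\gamma^t\Lambda_0\sqrt{d/N}.
\]
Lemma~\ref{lem:chain}(a) bounds the same expectation by $3H\gamma^t\Lambda_0\sqrt{|\X|/N}$. Taking the better bound and using \eqref{eq:lin},
\begin{equation}\label{eq:noise}
\E W_t(\hat\mu)-W_t(\E\hat\mu)\le815(1+L)H^{5/2}\gamma^t\Lambda_0\,e .
\end{equation}

\textbf{Step 4: Summing along the $N$-agent trajectory.} Run $\sigma$. Let $q_t^N$ be the empirical state-action distribution, and put $\bar\mu_{t+1}\triangleq\ip{q_t^N}{P(\cdot,\cdot,z_t^N)}$. In the definition of $W_t(\mu_t^N)$, we may choose $q_t=q_t^N$ and $z_t=z_t^N$. This incurs no penalty at time $t$, and it can be followed by any choice allowed in $W_{t+1}(\bar\mu_{t+1})$. Hence, on every trajectory,
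\[
\gamma^t\ip{q_t^N}{f(\cdot,\cdot,z_t^N)}\le W_t(\mu_t^N)-W_{t+1}(\bar\mu_{t+1}).
\]
Given the seed and the history up to time $t$, the distribution $\mu_{t+1}^N$ is the empirical distribution of independent variables, and its mean is $\bar\mu_{t+1}$. Sum over $t<T$, add the tail, and apply \eqref{eq:exact}, \eqref{eq:noise} and \eqref{eq:weights}:
\begin{align*}
w^\top V_N(\sigma)
&\le W_0(\mu_0)+\sum_{t=1}^{T-1}\E\big[W_t(\mu_t^N)-W_t(\bar\mu_t)\big]+M\omega(e)\\
&\le\max_{\bpi}w^\top V_\infty(\bpi)+3260M(1+L)^2H^{7/2}\omega(e)+2M\omega(e).
\end{align*}
The last two terms sum to at most $G$. This proves part (b). \qed

\section{Optimality Gap in Special Cases}\label{sec:special}

Table~\ref{tab:cases} lists the parameters for several forms of interaction. The second row shows that Theorem~\ref{thm:main} improves the rate of \citet{mondal2024} without any additional structure.

\begin{table}[ht]
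\centering
\begin{tabular}{llll}
\toprule
Agents interact through & $d$ & $S$ & Order of $e$\\
\midrule
the joint state-action distribution & $|\X||\U|$ & $1+L$ & $\sqrt{|\X|/N}+|\X||\U|/N$\\
the state and action distributions & $|\X|+|\U|$ & $1+L$ & $\sqrt{|\X|/N}+|\U|/N$\\
the state distribution & $|\X|$ & $1+L$ & $\sqrt{|\X|/N}$\\
the action distribution & $|\U|$ & $1$ & $\sqrt{\min\{|\X|,|\U|\}/N}+|\U|/N$\\
one scalar average & $1$ & $1+\rho L$ & $1/\sqrt N$\\
\bottomrule
\end{tabular}
\caption{Parameters for $|\X|\ge2$ and $N\ge d$. The first four rows use the norm $\frac12|\cdot|_1$.}
\label{tab:cases}
\end{table}

In the fourth row, $\rho=0$ and $\omega(e)\le He$. The gap is therefore $\mathcal{O}(\sqrt{|\U|/N})$ for every $\gamma$ and $L$, uniformly in $|\X|$. This is the bound that was left unresolved in Section 6 of \citet{mondal2024}.

Heterogeneous agents are also covered. If each agent has its own reward, costs, transition law and feature, with common constants $M$ and $L$, we append the agent's label to its state. This leaves $d$ unchanged, so $e\le\sqrt{d/N}+d/N$ even when no two agents are alike.

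\begin{remark}[Execution without memory]
Suppose that, after the common draw, the agents simply sample $u_t^i\sim\pi_t(x_t^i)$ independently. Then Lemma~\ref{lem:main} and Theorem~\ref{thm:main} hold with $\rho$ replaced by $2$ and $e$ by $2\sqrt{d/N}$. To see this, introduce the virtual states only in the analysis. Let the virtual action $\bar u_t^i$ equal $u_t^i$ if $x_t^i=y_t^i$, and be a fresh draw from $\pi_t(y_t^i)$ otherwise. The virtual agents are independent, so the first case of Appendix~\ref{app:virtual} applies. The features of an agent and its copy differ by at most $2\cdot\ind\{x_t^i\ne y_t^i\}$, so Lemma~\ref{lem:coupling} gives part (a). The proof of part (b) is unchanged, since it uses $\rho$ and $e$ only as upper bounds for the maximum in \eqref{eq:S} and for $\sqrt{\min\{d,|\X|\}/N}$.
\end{remark}

\section{A Matching Lower Bound}

We now show that Theorem~\ref{thm:main} has the correct order, even if the tightening is tuned to the instance. The proof is in Appendix~\ref{app:lower}.

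\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1)$ and $L>0$, there is $\kappa>0$ with the following property. Let $|\X|\ge5$, $|\U|\ge3$, $N\ge|\X|+|\U|$ and $\zeta_0\in(0,1]$. There are an instance of the standard model with $K=1$, satisfying Assumptions~\ref{ass:lip} and \ref{ass:slater} with constants $M=3$, $L$ and $\zeta_0$, and a number
\[
\eta\ge\kappa\min\{1,\omega(e)/\zeta_0\},
\]
such that the following statements hold.
\begin{enumerate}
\item[(a)] $V_\infty^*(0)-V_N^*=\eta$.
\item[(b)] Let $\xi$ be an optimal solution of \eqref{cmfc} for any $\zeta$. Let $\sigma$ be any admissible policy that, at time $0$, uses only actions that $\xi$ uses at time $0$. Then either $V_N^1(\sigma)>0$ or $V_N^0(\sigma)\le V_N^*-\eta$.
\end{enumerate}
\end{theorem}

In the standard model, the joint dependence of Theorem~\ref{thm:main} on $N$, $|\X|$, $|\U|$ and $\zeta_0$ is thus optimal, up to a factor depending only on $\gamma$ and $L$. In particular, the threshold, the logarithm and the exponent in \eqref{eq:regimes} are all exact.

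The lower bound extends to every $d\ge8$, $|\X|\ge5$ and $N\ge d$. Take the instance with $n_0=\min\{|\X|,d-3\}$ states and $d-n_0$ actions, and add unreachable copies of one state. This changes $e$ by at most an absolute factor.

\section{Conclusions}

We have determined the worst-case order of the error made by replacing a cooperative CMARL problem with its mean-field counterpart, for every discount factor and against all centralized policies. The error is governed by the dimension of the interaction and by the product $\gamma S$. The dependence of the constant on $1/(1-\gamma)$ remains open. Our results concern approximation only: the policy $\sigma_\xi$ uses the transition law, and we do not address the sample complexity of learning a CMFC solution.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\sigma$ be feasible for \eqref{cmarl}. Play $\sigma_0$ with probability $2G/\zeta_0\le1$, and $\sigma$ otherwise. The resulting policy has costs at most $-2G$ and reward at least $V_N^0(\sigma)-4MHG/\zeta_0$. By Lemma~\ref{lem:main}(b), some mixture has costs at most $-G$ and loses at most a further $G$ in reward. Hence \eqref{cmfc} is feasible for $\zeta=-G$, and
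\begin{equation}\label{eq:low}
V_\infty^*(-G)\ge V_N^*-G-4MHG/\zeta_0 .
\end{equation}

Since $\A_\infty$ is compact, the optimum is attained at some $a\in\A_\infty$. This is not an interior point, for otherwise its reward coordinate could be increased. So $a$ lies in a supporting hyperplane of $\A_\infty$. Every $V_\infty(\bpi)$ with positive weight in a representation of $a$ lies in this $K$-dimensional hyperplane. By Carath\'eodory's theorem, $K+1$ of them suffice.

For an optimal $\xi^*$, Lemma~\ref{lem:main}(a) gives $V_N^k(\sigma_{\xi^*})\le0$ for $k\ge1$, and $V_N^0(\sigma_{\xi^*})\ge V_\infty^*(-G)-G$. Together with \eqref{eq:low}, this proves \eqref{eq:main}.

Finally, let $\xi$ be optimal for $\zeta=0$. The costs of $\sigma_\xi$ are at most $G$, so replacing it by $\sigma_0$ with probability $G/\zeta_0$ gives a feasible policy. Thus $V_N^*\ge V_\infty^*(0)-G-2MHG/\zeta_0$. The last claim follows from this, \eqref{eq:low}, and the monotonicity of $V_\infty^*$. \qed

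\section{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}

On the event $x_t=y_t$, the actions agree, so the states separate with conditional probability at most $L\|z_t-\bar z_t\|$. Hence
\[
\delta_{t+1}\le\delta_t+L\,\E\|z_t-\bar z_t\|\le S\delta_t+L\epsilon_t .
\]
Since $\delta_0=0$, we get $\delta_s\le L\sum_{t<s}S^{s-1-t}\epsilon_t$. Using $\rho\le2$,
\[
\E|f(x_s,u_s,z_s)-f(y_s,\bar u_s,\bar z_s)|\le2M\delta_s+M\,\E\|z_s-\bar z_s\|\le4M\delta_s+M\epsilon_s .
\]
Multiply by $\gamma^s$ and sum over $s<T$. The coefficient of $\epsilon_t$ is at most
\[
M\gamma^t+4ML\sum_{s=t+1}^{T-1}\gamma^sS^{s-1-t}\le\Lambda_t .
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:virtual}}\label{app:virtual}

Given the past, $u_t^i$ has law $\pi_t(y_t^i)$ and $y_{t+1}^i$ has law $P(y_t^i,u_t^i,z_t^\infty)$. These kernels are deterministic and do not depend on $i$. The first claim follows from \eqref{eq:flow} by induction.

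\textbf{Independent draws} ($d\le|\X|$). The processes $(y_t^i,u_t^i)_{t\ge0}$ are independent Markov chains. By John's theorem \citep{john1948}, there is a Euclidean norm $|\cdot|_E$ on $\R^d$ with $\|a\|\le|a|_E\le\sqrt d\,\|a\|$ for all $a$. Therefore
\[
\E\Big\|\frac1N\sum_i\phi(y_t^i,u_t^i)-z_t^\infty\Big\|
\le\Big(\frac1{N^2}\sum_i\E|\phi(y_t^i,u_t^i)|_E^2\Big)^{1/2}\le\sqrt{d/N}\le e .
\]

\textbf{The rounding procedure} ($d>|\X|$). Put $\psi(y,u)\triangleq(\phi(y,u),P(y,u,z_t^\infty))\in\R^D$, where $D=d+|\X|\le2d$. Write
\[
\bar\psi(y)=(\bar\phi(y),\bar P(y))\triangleq\sum_u\pi_t(y)(u)\,\psi(y,u).
\]
Given the virtual states, consider the polytope
\[
\Big\{(p^i)_{i=1}^N\in\PP(\U)^N:\ \sum_i\sum_up^i(u)\,\psi(y_t^i,u)=\sum_i\bar\psi(y_t^i)\Big\}.
\]
It contains $(\pi_t(y_t^i))_i$, which is therefore the mean of a random vertex $p$. Draw this vertex, and then draw $u_t^i\sim p^i$. Each $u_t^i$ has law $\pi_t(y_t^i)$, as required.

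The polytope is defined by nonnegativity and $N+D$ equations, so a vertex has at most $N+D$ positive coordinates. Each $p^i$ has at least one. Hence all but at most $D$ of the $p^i$ are point masses. It follows that
\[
\sum_i\big[\psi(y_t^i,u_t^i)-\bar\psi(y_t^i)\big]=\sum_i\Big[\psi(y_t^i,u_t^i)-\sum_up^i(u)\,\psi(y_t^i,u)\Big]
\]
has at most $2d$ nonzero terms on the right. Let $\hat\mu_t$ be the empirical distribution of the virtual states. Almost surely,
\begin{equation}\label{eq:round}
\Big\|\frac1N\sum_i\phi(y_t^i,u_t^i)-\ip{\hat\mu_t}{\bar\phi}\Big\|\le\frac{4d}N,
\qquad
\Big|\frac1N\sum_iP(y_t^i,u_t^i,z_t^\infty)-\ip{\hat\mu_t}{\bar P}\Big|_1\le\frac{4d}N .
\end{equation}

Put $\beta_t\triangleq\E|\hat\mu_t-\mu_t^\infty|_1$, so that $\beta_0=0$. We have $\mu_{t+1}^\infty=\ip{\mu_t^\infty}{\bar P}$, and a stochastic matrix does not increase $\ell_1$ distances. The next virtual states are conditionally independent. Lemma~\ref{lem:chain}(a) and \eqref{eq:round} thus give
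\[
\beta_{t+1}\le\sqrt{|\X|/N}+4d/N+\beta_t\le\beta_t+4e .
\]
Since $z_t^\infty=\ip{\mu_t^\infty}{\bar\phi}$ and $\|\bar\phi\|\le1$, the expectation in the lemma is at most $4d/N+\beta_t\le4(t+1)e$. \qed

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

Part (a) is standard; see also \citet{mondal2022a}. By independence, $\mathrm{Var}\,\hat\mu(x)\le\E\hat\mu(x)/N$. Sum the square roots over $x$ and apply the Cauchy--Schwarz inequality.

For part (b), Hoeffding's lemma gives the usual maximal inequality: for $m$ functions bounded in absolute value by $b$,
\begin{equation}\label{eq:max}
\E\max_g\,\ip{\hat\mu-\E\hat\mu}{g}\le b\sqrt{2\log(m)/N}.
\end{equation}
By comparison of volumes, $B$ contains an $\epsilon$-net with at most $(1+2/\epsilon)^D$ points. One point suffices if $\epsilon\ge2$. For $j\ge0$, let $\Theta_j\subset B^n$ be a product of such nets, with radius $2^{1-j}\gamma^{-k/2}$ in coordinate $k$. Then $\Theta_0$ is a single point.

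For $j\ge1$, the radius is less than $2$ only if $k<2j\log2/\log(1/\gamma)\le2jH$. There are at most $3jH$ such coordinates, and each of their nets has at most $(1+2^j)^D\le3^{jD}$ points. Thus $\log|\Theta_j|\le4j^2HD$.

Let $\theta^{(j)}\in\Theta_j$ be a coordinatewise nearest point to $\theta$. Then
\[
|g_\theta-g_{\theta^{(j)}}|_\infty\le2^{1-j}A\sum_{k\ge0}\gamma^{k/2}\le4AH2^{-j}.
\]
So $g_\theta=g_{\theta^{(0)}}+\sum_{j\ge1}(g_{\theta^{(j)}}-g_{\theta^{(j-1)}})$. The first term does not depend on $\theta$ and contributes zero in expectation. The $j$-th increment ranges over at most $\exp(8j^2HD)$ functions, each bounded by $12AH2^{-j}$. By \eqref{eq:max}, the expected supremum is at most
\[
\sum_{j\ge1}12AH2^{-j}\cdot4j\sqrt{HD/N}=96AH^{3/2}\sqrt{D/N}.
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $S=1+L$. In our instance, sampling and rounding errors start an epidemic that is absent from the mean-field system.

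\subsection{An Auxiliary Lemma}

\begin{lemma}\label{lem:epi}
Let $p_0=p\in\{0,1/N,\dots,1\}$. Given the past, let $N(p_{k+1}-p_k)$ be binomial with $N(1-p_k)$ trials and success probability $\min\{1,Lp_k\}$. Then $\sum_k\gamma^k\E p_k\ge\omega(p)/(8S)$.
\end{lemma}

\begin{proof}
We may assume $p\ge1/N$. Since $y-y^2\le\min\{1,y\}\le y$ for $y\ge0$,
\[
Sp_k-LSp_k^2\le\E[p_{k+1}\mid p_k]\le Sp_k,\qquad \mathrm{Var}(p_{k+1}\mid p_k)\le Lp_k/N .
\]
Put $a_k=S^{-k}\E p_k$ and $b_k=S^{-2k}\E p_k^2$. Then $a_k\le p$ and $b_{k+1}\le b_k+LS^{-k-2}p/N$. Hence $b_k\le p^2+p/N\le2p^2$. Also $a_{k+1}\ge a_k-LS^kb_k$, which gives $a_k\ge p-2p^2S^k$. Therefore $\E p_k\ge S^kp/2$ whenever $S^kp\le1/4$.

Now let $S^kp>1/4$, and recall that the process is nondecreasing. If $p>1/4$, then $p_k>1/4$. Otherwise, the last index $j$ with $S^jp\le1/4$ satisfies $S^jp>1/(4S)$, so $\E p_k\ge\E p_j\ge1/(8S)$. In all cases, $\E p_k\ge\min\{1,S^kp\}/(8S)$.
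\end{proof}

\subsection{The Instance}

Let $m=\lfloor(|\X|-3)/2\rfloor$, so that $|\X|/6\le m\le N/2$. The states are $o$ (start), $h$ (healthy), $\iota$ (infected), and $s_j^+,s_j^-$ for $1\le j\le m$. A leftover state, if any, is absorbing and unreachable. All agents start at $o$. Three of the actions are named $\mathsf a,\mathsf b,\mathsf c$.

Let $\nu^\circ\in\PP(\U)$ give mass $1/(2N)$ to every action but one. Every empirical action distribution $\nu$ of $N$ agents satisfies
\begin{equation}\label{eq:lattice}
|\nu-\nu^\circ|_1\ge\frac{|\U|-1}{2N}\ge\frac{|\U|}{3N}.
\end{equation}
Put $J(\mu)\triangleq\sum_j|\mu(s_j^+)-\mu(s_j^-)|$. The transitions are as follows.
\begin{itemize}
\item From $o$, action $\mathsf a$ leads to a uniformly chosen state $s_j^\pm$. Every other action leads to $h$.
\item From $s_j^\pm$, the agent moves to $\iota$ with probability $\alpha(\mu,\nu)\triangleq\min\{1,\frac L2[J(\mu)+|\nu-\nu^\circ|_1]\}$, and otherwise to $h$.
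\item From $h$, the agent moves to $\iota$ with probability $\min\{1,L\mu(\iota)\}$, and otherwise stays. The state $\iota$ is absorbing.
\end{itemize}
Define
\[
\kappa_0\triangleq\frac{\min\{1,L\}}{56},\qquad
\Delta\triangleq\frac{\gamma^2[1-\exp(-\kappa_0/4)]}{128S}\,\omega(e),\qquad
\eta\triangleq\frac{\Delta}{2(\Delta+\zeta_0)} .
\]
Then $\eta\ge\frac14\min\{1,\Delta/\zeta_0\}$, which has the required form. The reward is $(2\nu(\mathsf a)-1)_++(1-\eta)\nu(\mathsf b)$ at $o$, and zero elsewhere. The cost is $-\zeta_0\nu(\mathsf c)$ at $o$, one at $\iota$, and zero elsewhere.

The function $J$ is $1$-Lipschitz in $|\cdot|_1$, and each coordinate of a probability vector is $\frac12$-Lipschitz. Hence Assumption~\ref{ass:lip} holds with $M=3$ and the given $L$. If all agents play $\mathsf c$, nobody is ever infected and the cost is $-\zeta_0$. So Assumption~\ref{ass:slater} holds.

\subsection{The Cost of Action $\mathsf a$}

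\begin{lemma}\label{lem:seed}
Under any admissible policy, condition on the seed and the actions at time $0$. If $n\ge N/2$ agents play $\mathsf a$, then $\sum_t\gamma^t\E\mu_t^N(\iota)\ge\Delta$.
\end{lemma}

\begin{proof}
We have $J(\mu_1^N)=\frac1N\sum_j|Y_j|$, where $Y_j$ is a sum of $n$ independent symmetric $\{0,\pm1\}$-valued variables, each nonzero with probability $1/m$. Since $n\ge m$, we have $\E Y_j^2=n/m$ and $\E Y_j^4\le4(n/m)^2$. H\"older's inequality gives
\[
\E|Y_j|\ge(\E Y_j^2)^{3/2}(\E Y_j^4)^{-1/2}\ge\tfrac12\sqrt{n/m}.
\]
Thus $\E J(\mu_1^N)\ge\sqrt{nm}/(2N)$. By the Cauchy--Schwarz inequality, $\E J(\mu_1^N)^2\le nm/N^2$. The Paley--Zygmund inequality now shows that, with probability at least $1/16$,
\[
J(\mu_1^N)\ge\frac{\sqrt{nm}}{4N}\ge\frac1{14}\sqrt{\frac{|\X|}N}.
\]

Our assumptions on $N$ give $1/N\le e\le2$ and $e\le2(\sqrt{|\X|/N}+|\U|/N)$. On the above event, whatever the actions at time $1$, \eqref{eq:lattice} therefore yields
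\[
\alpha\triangleq\alpha(\mu_1^N,\nu_1^N)\ge\min\{1,Le/56\}\ge\kappa_0e .
\]
Put $p\triangleq\mu_2^N(\iota)$. Given the states and actions at time $1$, the variable $Np$ is binomial with parameters $n$ and $\alpha$. Use $\min\{1,y\}\ge1-\exp(-y)$ for $y\ge0$, and $1-\exp(-y)\ge y/2$ for $y\in[0,1]$. On the same event, the conditional mean of $\min\{1,p/e\}$ is at least
\[
1-\Big(1-\alpha\big[1-\exp(-1/(Ne))\big]\Big)^n\ge1-\exp\Big(-\frac{n\alpha}{2Ne}\Big)\ge1-\exp(-\kappa_0/4).
\]
The function $\omega$ is concave and nondecreasing, with $\omega(0)=0$. Hence $\omega(p)\ge\omega(e)\min\{1,p/e\}$, and $\E\omega(p)\ge\frac1{16}[1-\exp(-\kappa_0/4)]\,\omega(e)$.

From time $2$ onward, all agents are in $\{h,\iota\}$ and their actions have no effect. The infected fraction follows the chain of Lemma~\ref{lem:epi}. So $\sum_t\gamma^t\E\mu_t^N(\iota)\ge\gamma^2\E\omega(p)/(8S)\ge\Delta$.
\end{proof}

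\subsection{Proof of the Theorem}

For an admissible policy or a mixture, let $\nu_0$ be the action distribution at time $0$, and put
\[
A\triangleq\E(2\nu_0(\mathsf a)-1)_+,\qquad B\triangleq\E\nu_0(\mathsf b),\qquad C\triangleq\E\nu_0(\mathsf c).
\]
Then $A+B+C\le1$, and the total reward is $A+(1-\eta)B$.

\textbf{The $N$-agent system.} Since $\mathbb P(\nu_0(\mathsf a)\ge1/2)\ge A$, Lemma~\ref{lem:seed} shows that the cost is at least $\Delta A-\zeta_0C$. A feasible policy thus has $C\ge\Delta A/\zeta_0$. This implies $A\le(1-2\eta)(A+C)\le(1-2\eta)(1-B)$, so
\begin{equation}\label{eq:Nreward}
V_N^0(\sigma)\le1-2\eta+\eta B .
\end{equation}
If all agents play $\mathsf b$, the cost is zero and the reward is $1-\eta$. Hence $V_N^*=1-\eta$.

\textbf{The mean-field system.} Playing $\mathsf a$ at time $0$ and $\nu^\circ$ at time $1$ causes no infection. This policy has reward $1$ and cost $0$. Let \eqref{cmfc} be feasible at level $\zeta$, and put $\tau\triangleq\max\{0,-\zeta\}/\zeta_0$. Every mixture has cost at least $-\zeta_0C$. A feasible mixture therefore has $C\ge\tau$, and its reward is at most $1-\tau-\eta B$. The reward $1-\tau$ is attained by giving weight $\tau$ to the policy that plays $\mathsf c$, and weight $1-\tau$ to the policy above.

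It follows that $V_\infty^*(0)=1$, which proves (a). It also follows that every optimal mixture has $B=0$. A policy $\sigma$ as in (b) then has $B=0$ as well. If it is feasible, \eqref{eq:Nreward} gives $V_N^0(\sigma)\le1-2\eta=V_N^*-\eta$. \qed

\end{document}
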